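\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\va}{v_{\rm ant}}
\newcommand{\vm}{v_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Mirror Filters and the Value of Foresight in Quadratic Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A trading signal falls short of the best signal of equal variance for two reasons: part of its variance lies at expensive frequencies, and its future is unknown. We ask how these losses are related. In stationary quadratic trading with completely monotone impact and symmetric cross-impact, we prove that the adapted value $v^\star$, the value $\va$ under foresight of the signal, and the ceiling $\vm$ satisfy $\va^2\leq C\,v^\star\vm$ for every stationary signal of finite variance. The best constant is $C=1$ for any number of ordinary holdings with inventory risk, $C=32/27$ for one exposure that bleeds between trades, and $C=2$ for several exposures that bleed at a common rate. The guarantee is delivered by a multiple of one forecast-free filter, which replaces the future of the signal by the mirror image of its past. For a single ordinary holding, convex impact decay already gives $C=1$. No finite constant exists if we allow unequal bleeding rates with cross-impact, or all kernels free of price manipulation.
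\end{abstract}
\maketitle
\raggedbottom

\section{Introduction}

An investor who pays for price impact would like to know where a return predictor is heading before committing to a position. Better models of the predictor help, but they cannot do more than reveal its whole path. How much can that knowledge be worth?

Smerlak~\cite{Smerlak} recently solved the stationary quadratic trading problem with transient impact, including exposures that bleed between trades. His analysis attaches three numbers to a signal,
\begin{equation}\label{eq:order}
v^\star\leq\va\leq\vm .
\end{equation}
These are its optimal adapted value, its value when the entire predictor path is known, and the ceiling over all signals of the same variance. The step from $\vm$ to $\va$ is the cost of \emph{spectral placement}; it is an integral of the signal spectrum against the trading friction. The step from $\va$ to $v^\star$ is the \emph{causality loss}; it involves a Wiener--Hopf factorization and the conditional law of the signal. Reference~\cite{Smerlak} evaluates the two losses separately for Gaussian Mat\'ern predictors.

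In this paper we ask whether one loss constrains the other. For broad classes of impact kernels, including every market used in Ref.~\cite{Smerlak}, we find that it does:
\begin{equation}\label{eq:main}
\frac{v^\star}{\va}\ \geq\ \frac1C\,\frac{\va}{\vm}.
\end{equation}
The signal is any stationary process of finite variance, Gaussian or not. Table~\ref{tab:constants} gives the best constant $C$ for each class of markets. When $C=1$, the anticipative value is at most the geometric mean of the adapted value and the ceiling. The causality loss then exceeds neither the placement loss nor a quarter of the ceiling.

\begin{table}[b]
\caption{Best constant in $\va^2\leq C\,v^\star\vm$, over all signals and all markets of each class. CM means completely monotone, with symmetric cross-impact. Markets without bleeding have a positive definite inventory penalty.}\label{tab:constants}
\begin{ruledtabular}
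\begin{tabular}{lllc}
Assets & Bleeding & Impact kernel & $C$\\
\hline
one & none & convex, decaying & $1$\\
any number & none & CM & $1$\\
one & $\beta>0$ & CM & $32/27$\\
two or more & common $\beta>0$ & CM & $2$\\
two or more & unequal rates & CM & $\infty$\\
one & none & positive definite & $\infty$
\end{tabular}
\end{ruledtabular}
\end{table}

For completely monotone impact, we obtain these bounds from a policy that makes no forecast. We take the anticipative position and substitute $\alpha_{t-\tau}$ for each unavailable signal value $\alpha_{t+\tau}$. This \emph{mirror filter} has exactly the expected gross gain of the anticipative policy, so only its cost needs to be estimated. The estimate requires no spectral factorization and does not deteriorate with the number of assets. The constant $32/27$ takes a further extremal argument, which reduces a general kernel to one exponential plus an instantaneous cost.

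The model combines propagator impact~\cite{BGPW} with the portfolio problem of G\^arleanu and Pedersen~\cite{GP13,GP16}. Optimal policies for general propagators and cross-impact are derived in Refs.~\cite{AN,ANT}, and the kernel classes we use are studied in Refs.~\cite{ASS,AKS}. Bank, Dolinsky, and R\'asonyi~\cite{BDR} value a finite preview of prices under temporary impact. The closest worst-case results come from control theory. Sabag and coauthors~\cite{SGLH,SLH} reduce the best additive or multiplicative gap to a clairvoyant controller to a Nehari problem, which they solve for any given finite-dimensional system. Online optimization with switching costs~\cite{GLSW,Shi} allows more general losses and gives ratios that depend on the cost parameters. Inequality~\eqref{eq:main} involves a third benchmark, and its constants are sharp over whole classes of markets with infinite-dimensional memory; we know of no earlier bound of this form. It is similar in spirit to the signal-independent relation between filtering and smoothing errors of Guo, Shamai, and Verd\'u~\cite{GSV}. Our tools are classical: the recovery of a causal response from its real part~\cite{Bode}, the fluctuation theory of L\'evy processes~\cite{Kyprianou}, and extremal interpolation of Stieltjes functions~\cite{KN}.

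Section~\ref{sec:model} defines the three values and Section~\ref{sec:mirror} introduces the mirror filter. We give the sharp bounds in Section~\ref{sec:value} and their scope in Section~\ref{sec:scope}. The appendices complete the proofs.

\section{Three values of a signal}\label{sec:model}

In this section we recall the model of Ref.~\cite{Smerlak}, written for $d$ assets, and reduce \eqref{eq:main} to two properties of a trial filter.

\subsection{The quadratic trading problem}

Fourier transforms are $\widehat k(\omega)=\int e^{i\omega t}k(dt)$, and we abbreviate $\zeta=-i\omega$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

\paragraph{Predictor.}
A \emph{signal} is a centered, stationary, mean-square continuous process $\alpha_t\in\R^d$, adapted to a shift-covariant filtration $(\F_t)$. The filtration may contain more than the history of $\alpha$. We write $\sigma(d\omega)$ for its matrix spectral measure, with total mass $\Sigma=\E[\alpha_t\alpha_t^\top]\neq0$. For one asset, $\Sigma=s_\alpha^2$.

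\paragraph{Friction.}
Trading at rate $u_t$ changes the position according to $\partial_t\pi_t=u_t-\beta\pi_t$. The bleeding rate $\beta\geq0$ is common to all assets unless stated otherwise; \emph{ordinary holdings} have $\beta=0$. An inventory penalty matrix $\lambda\geq0$ and an even impact kernel $g$ give the friction symbol
\begin{equation}\label{eq:friction}
\widehat f(\omega)=\lambda+(\beta^2+\omega^2)\widehat g(\omega).
\end{equation}
We assume throughout that $\widehat f(\omega)$ is positive definite for $\omega\neq0$, and that $\lambda$ is positive definite when $\beta=0$. At $\omega=0$ we define $\widehat f$ by continuity. If it diverges there, we exclude processes with spectral mass at zero, as in Ref.~\cite{Smerlak}.

\paragraph{Values.}
A square-integrable position, jointly stationary with $\alpha$ and with spectral measure $\sigma_\pi$, earns
\begin{equation}
J(\pi)=\E[\alpha_t^\top\pi_t]-\|\pi\|_F^2,\quad
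\|\pi\|_F^2=\tfrac12\!\int\!\tr(\widehat f\,d\sigma_\pi).
\end{equation}
The adapted value $v^\star$ is the supremum of $J$ over adapted positions with $\|\pi\|_F<\infty$. Without adaptedness, the optimal position has response $\widehat f^{-1}$ and value
\begin{equation}
\va=\tfrac12\int\tr(\widehat f^{-1}d\sigma).
\end{equation}
This benchmark foresees the predictor, but not the martingale noise in prices. The ceiling $\vm$ is the supremum of $\va$ over signals with covariance $\Sigma$. Sinusoidal signals show that
\begin{equation}\label{eq:sinusoid}
\vm\geq\tfrac12\tr\bigl(\widehat f(\omega)^{-1}\Sigma\bigr),\qquad\omega>0.
\end{equation}
For one asset, $\vm=s_\alpha^2/(2\inf\widehat f)$. For ordinary holdings, $\widehat f\geq\widehat f(0)=\lambda$, and the ceiling is the frictionless Markowitz value $\frac12\tr(\lambda^{-1}\Sigma)$.

\paragraph{Impact kernels.}
We call impact \emph{completely monotone} if
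\begin{equation}\label{eq:cm}
g(t)=\eta\delta_0(t)+\int_{(0,\infty)}e^{-p|t|}\mu(dp).
\end{equation}
Here $\eta$ and the values of the measure $\mu$ are real symmetric positive semidefinite matrices, and $\int\mu(dp)/(1+p)$ is finite. The matrices need not commute. This class contains the instantaneous, exponential, power-law, Bessel, and cutoff kernels of Ref.~\cite{Smerlak}.

For one asset, we call impact \emph{convex} if $g(t)=\eta\delta_0(t)+g_0(|t|)$, where $\eta\geq0$ and $g_0$ is convex on $(0,\infty)$, integrable near zero, and tends to zero at infinity. Convex decay is the standard condition against transaction-triggered price manipulation~\cite{ASS}.

\subsection{Trial filters}

Let $k$ be a real matrix measure of finite total variation on $[0,\infty)$. The position $k*\alpha$ is adapted, and
\begin{equation}\label{eq:gaincost}
\begin{aligned}
\E[\alpha_t^\top(k*\alpha)_t]&=\tfrac12\int\tr\bigl[(\widehat k+\widehat k^*)\,d\sigma\bigr],\\
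\|k*\alpha\|_F^2&=\tfrac12\int\tr\bigl[\widehat k^*\widehat f\,\widehat k\,d\sigma\bigr].
\end{aligned}
\end{equation}
We say that $k$ \emph{has constant $C$} if, for every signal,
\begin{equation}\label{eq:trial}
\E[\alpha_t^\top(k*\alpha)_t]\geq2\va,\qquad
\|k*\alpha\|_F^2\leq C\vm .
\end{equation}
Scaling such a filter by $c\geq0$ gives
\begin{equation}\label{eq:scaled}
J(c\,k*\alpha)\geq2c\,\va-Cc^2\vm .
\end{equation}
The choices $c=\va/(C\vm)$ and $c=1/2$ yield
\begin{gather}
\va^2\leq C\,v^\star\vm,\label{eq:gm}\\
\va-J(\tfrac12k*\alpha)\leq\tfrac14C\,\vm.\label{eq:regret}
\end{gather}
The first is \eqref{eq:main}. Its policy depends on the signal law through one scalar. The policy in \eqref{eq:regret} does not depend on the signal law at all.

\section{The mirror filter}\label{sec:mirror}

In this section we construct a filter satisfying the first condition of \eqref{eq:trial} with equality, bound its cost, and evaluate it in two markets.

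\subsection{Folding the anticipative policy}

Let $r$ be the even kernel with $\widehat r=\widehat f^{-1}$, so that the anticipative position is $\int_\R r(d\tau)\,\alpha_{t-\tau}$. We define the mirror position by
\begin{equation}\label{eq:mirror}
(m*\alpha)_t=\int_\R r(d\tau)\,\alpha_{t-|\tau|}.
\end{equation}
Thus $m$ is the causal kernel whose even part is $r$. Since $r$ takes symmetric values,
\begin{equation}\label{eq:realpart}
\tfrac12(\widehat m+\widehat m^*)=\widehat f^{-1},
\end{equation}
and the gross gain is exactly $2\va$. Folding adds a response in quadrature with the signal, which earns nothing and incurs friction.

To bound this friction, we expand $m$ in the elementary filters
\begin{equation}\label{eq:elementary}
\widehat e_p(\omega)=\frac{(p+\beta)\zeta}{(\zeta+p)(\zeta+\beta)},\qquad
\widehat e_\infty(\omega)=\frac{\zeta}{\zeta+\beta}.
\end{equation}
For $0<p<\infty$ and $\beta=0$, $e_p$ is an exponential moving average (EMA). For $\beta>0$, it is a band-pass filter with unit gain at frequency $\sqrt{p\beta}$.

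\begin{proposition}[Cost of the mirror filter]\label{prop:mirror}
For completely monotone impact and a common bleeding rate $\beta\geq0$, the kernels $r$ and $m$ have finite total variation. There is a positive semidefinite matrix measure $W$ on $[0,\infty]$, of finite total mass $\overline W$, such that
\begin{equation}\label{eq:mirrorcost}
m=\int e_p\,W(dp),\qquad
\widehat m^*\widehat f\,\widehat m\leq\overline W.
\end{equation}
If $\beta=0$, then $\overline W=\lambda^{-1}$. If $\beta>0$, then $\overline W\leq2\widehat f(\beta)^{-1}$.
\end{proposition}

The proof is in Appendix~\ref{app:mirror}.

\subsection{Explicit filters}\label{sec:examples}

For one asset, $\widehat m$ is the unique bounded analytic function on the upper half-plane that has boundary real part $1/\widehat f$ and is real on the imaginary axis. This identifies it in the following cases.

\paragraph{Instantaneous costs.}
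Take $\widehat f=\lambda+\eta\omega^2$ and $b=\sqrt{\lambda/\eta}$. Then $r(t)=be^{-b|t|}/(2\lambda)$, and the mirror position is the EMA of $\alpha/\lambda$ at rate $b$. An Ornstein--Uhlenbeck (OU) signal of rate $\theta_s$ has $\va/\vm=b/(b+\theta_s)$. With this scale factor, the mirror filter is exactly the optimal G\^arleanu--Pedersen policy~\cite{GP16,Smerlak}.

\paragraph{Power-law impact with bleeding.}
Take $\widehat f=\gamma(\beta^2+\omega^2)|\omega|^{2\nu_m-2}$ with $\beta,\gamma>0$ and $1/2<\nu_m<1$. Then
\begin{equation}
\widehat m(\omega)=
\frac{\zeta^{2-2\nu_m}-\beta^{1-2\nu_m}\zeta}
{\gamma\,|\cos\pi\nu_m|\,(\beta^2-\zeta^2)},
\end{equation}
where the singularity at $\zeta=\beta$ is removable. For $\nu_m=3/4$ and $\beta=\gamma=1$, the running example of Ref.~\cite{Smerlak}, we obtain at $\omega>0$
\begin{equation}
\widehat f\,|\widehat m|^2=\frac{2\sqrt\omega}{1+\sqrt{2\omega}+\omega}\leq2-\sqrt2 .
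\end{equation}
Since $\inf\widehat f=4/3^{3/4}$, the mirror filter has constant $4(2-\sqrt2)/3^{3/4}<1.03$ in this market. The best OU signal, $\theta_s=1/3$, has $\va\simeq0.68\,\vm$ and $v^\star\simeq0.57\,\vm$. By \eqref{eq:gm}, every signal with the same ratio $\va/\vm$ is worth at least $0.45\,\vm$.

\section{The value of foresight}\label{sec:value}

We now establish the entries of Table~\ref{tab:constants}. Each sharpness statement concerns \eqref{eq:gm} itself: no adapted policy, linear or nonlinear, achieves a smaller constant over the class. The examples are evaluated in Appendix~\ref{app:examples}.

\subsection{Ordinary holdings}

\begin{proposition}[Geometric-mean bound]\label{prop:ordinary}
Let $\beta=0$ and $\lambda$ be positive definite. Suppose that impact is completely monotone, or that $d=1$ and impact is convex. Then some filter has constant $1$, and every signal satisfies
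\begin{equation}\label{eq:ordinary}
\va^2\leq v^\star\vm .
\end{equation}
Conversely, every pair with $0<x<1$ and $x^2\leq y\leq x$ occurs as $(x,y)=(\va,v^\star)/\vm$ for one asset with instantaneous costs.
\end{proposition}

For completely monotone impact, Proposition~\ref{prop:mirror} gives $\|m*\alpha\|_F^2\leq\frac12\tr(\lambda^{-1}\Sigma)=\vm$, as required. For convex impact, we use the response $1/(\sqrt\lambda\,\widehat f_+)$, where $\widehat f_+$ is the causal outer factor of $\widehat f$. Up to scale, this treats every signal as if it were OU. Appendix~\ref{app:convex} verifies \eqref{eq:trial} for this filter.

We can rewrite \eqref{eq:ordinary} as a comparison of the two losses:
\begin{equation}\label{eq:losses}
\va-v^\star\leq\frac{\va}{\vm}\,(\vm-\va)\leq\frac{\vm}4 .
\end{equation}
Foresight can therefore be worth a large multiple of adapted profit only when both are small compared with the Markowitz value. Under instantaneous costs, every OU signal gives equality in \eqref{eq:ordinary}, and $\theta_s=b$ attains the quarter. Within the classes of Proposition~\ref{prop:ordinary}, impact memory and cross-impact never enlarge the attainable region.

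\subsection{One bleeding exposure}

Without bleeding, all the elementary filters \eqref{eq:elementary} peak at zero frequency, so their total weight $\overline W$ equals the peak of $\widehat f^{-1}$. With bleeding they peak at different frequencies, and \eqref{eq:ordinary} can fail. For one asset, we can determine exactly by how much.

\begin{proposition}[The constant $32/27$]\label{prop:bleeding}
Let $d=1$, $\beta>0$, and $\lambda\geq0$, with completely monotone impact. At every $\omega\neq0$,
\begin{equation}\label{eq:pointwise}
\widehat f(\omega)\,|\widehat m(\omega)|^2\leq\frac{32}{27\inf\widehat f}.
\end{equation}
Hence the mirror filter has constant $32/27$, and every signal satisfies
\begin{equation}\label{eq:bleeding}
\va^2\leq\tfrac{32}{27}\,v^\star\vm .
\end{equation}
The constant in \eqref{eq:bleeding} is the best possible for this class.
\end{proposition}

We prove \eqref{eq:pointwise} in Appendix~\ref{app:extremal}. The quadrature response at a frequency $\omega_0$ increases when friction is lowered below $\omega_0$ and raised above it. We show that an exponential kernel with instantaneous costs makes both changes at once, while preserving $\widehat f(\omega_0)$ and the minimum friction. Optimizing over these rational markets selects, in units where $\beta=1$,
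\begin{equation}\label{eq:extremalmarket}
\lambda=0,\qquad\widehat g(\omega)=1+\frac{2}{1+3\omega^2}.
\end{equation}
In this market impact relaxes at rate $\beta/\sqrt3$, and the two relaxation rates of the optimal OU policy coincide. Fast OU signals approach equality in \eqref{eq:bleeding}.

A constant above $1$ requires some impact to outlast the exposure. Indeed,
\[
\frac{\beta^2+\omega^2}{p^2+\omega^2}
=\frac{\beta^2}{p^2}+\Bigl(1-\frac{\beta^2}{p^2}\Bigr)\frac{\omega^2}{p^2+\omega^2}.
\]
If all rates in \eqref{eq:cm} satisfy $p\geq\beta$, then $\widehat f$ is also the friction of a completely monotone market without bleeding, and Proposition~\ref{prop:ordinary} applies.

\subsection{Several bleeding exposures}

\begin{proposition}[A common bleeding rate]\label{prop:several}
For completely monotone impact and a common rate $\beta>0$, the mirror filter has constant $2$, and every signal satisfies $\va^2\leq2\,v^\star\vm$. For every $d\geq2$, this constant is the best possible.
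\end{proposition}

The bound follows from Proposition~\ref{prop:mirror} and \eqref{eq:sinusoid} at $\omega=\beta$. Sharpness needs no cross-impact. Let one signal drive two assets, one with instantaneous costs and one with very slowly decaying impact. An anticipative investor trades the low frequencies in the first asset and the high frequencies in the second, and has almost no placement loss. For an OU signal of rate $\beta$, an adapted investor obtains only half as much in the limit.

\subsection{Classes without a bound}

For unequal bleeding rates, collected in a diagonal matrix $B$, the friction \eqref{eq:friction} becomes $\widehat f=\lambda+(B+i\omega)\widehat g\,(B-i\omega)$.

\begin{proposition}[Counterexamples]\label{prop:failure}
The ratio $\va^2/(v^\star\vm)$ is unbounded over OU signals and each of the following classes of markets.

(a) One ordinary holding with $\lambda=1$ and a Gaussian impact kernel. Here we can have $\va/\vm\to1$ while $v^\star/\vm\to0$.

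(b) Two assets with $B=\operatorname{diag}(1,2)$, $\lambda=0$, and a constant symmetric positive definite matrix $\widehat g$.
\end{proposition}

The Gaussian kernel is positive, decreasing in the lag, and positive definite, so it excludes profitable round trips. It is also the example of Ref.~\cite{ASS} in which optimal liquidation oscillates between buying and selling. Part~(a) shows that with this kernel almost the entire Markowitz value can be available with foresight and almost none without it.

In part~(b), the spread between the assets is cheap to trade and the outright direction is expensive. A spread trade acquires net exposure only gradually, as one leg bleeds faster than the other. An adapted investor then reacts too late to a fast signal.

\section{Scope and extensions}\label{sec:scope}

\paragraph{Forecasting and side information.}
Our trial positions are linear in the signal's own past, whereas $\va$ bounds the value under every filtration. For a fixed predictor, \eqref{eq:scaled} therefore limits the combined benefit of nonlinear forecasting, auxiliary data, and any finite preview.

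\paragraph{Individual paths.}
The estimates on our filters hold frequency by frequency. By Plancherel's theorem, \eqref{eq:scaled} and \eqref{eq:regret} remain valid for each deterministic path $\alpha\in L^2(\R;\R^d)$, with time integrals in place of expectations and $\Sigma=\int\alpha_t\alpha_t^\top dt$.

\paragraph{Cases not covered.}
We treat convex kernels that are not completely monotone only for a single ordinary holding. The additive bound $\va-v^\star\leq C\vm/4$ is sharp in the classes with $C=1$ and $C=2$. For one bleeding exposure it gives $8\vm/27$, which we do not claim to be sharp. All costs are quadratic.

\section{Conclusion}

For completely monotone impact and a common bleeding rate, the spectral placement of a signal confines its adapted value to the interval from $\va^2/(C\vm)$ to $\va$. The lower end is guaranteed by reflecting the signal's past and adjusting one scale factor, with no further model of its dynamics.

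The sharp constants $1$, $32/27$, and $2$ measure how far bleeding can separate the two losses of Ref.~\cite{Smerlak}. The counterexamples show that the relation comes from the shape of impact decay and the position dynamics. The absence of price manipulation alone does not imply it.

\appendix

\section{Construction of the mirror filter}\label{app:mirror}

In this appendix we prove Proposition~\ref{prop:mirror}. A \emph{Stieltjes function} has the form
\begin{equation}\label{eq:stieltjes}
G(z)=A+\int_{[0,\infty)}\frac{N(dp)}{z+p^2},
\end{equation}
with $A\geq0$, $N\geq0$, and $\int N(dp)/(1+p^2)<\infty$. The pair $(A,N)$ is unique. A nonnegative function on $(0,\infty)$ is Stieltjes if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\im G(z)\leq0$ for $\im z>0$ \cite[Chaps.~2 and~7]{SSV}.

By \eqref{eq:cm}, $\widehat f(\omega)=(\beta^2+\omega^2)G(\omega^2)$, where
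\begin{equation}\label{eq:G}
G(z)=\eta+\frac{\lambda}{z+\beta^2}+\int\frac{2p\,\mu(dp)}{z+p^2}
\end{equation}
has the form \eqref{eq:stieltjes} with matrix coefficients. Put $Z(z)=zG(z)$. If $\arg z=\phi\in[0,\pi)$, the scalars $z$ and $z/(z+p^2)$ have arguments in $[0,\phi]$. Since $G(1)$ is positive definite, every nonzero $w\in\mathbb C^d$ satisfies
\[
\re\bigl(e^{-i\phi/2}w^*Z(z)w\bigr)>0,\qquad\im\bigl(w^*Z(z)w\bigr)\geq0 .
\]
By conjugate symmetry, $Z$ is thus invertible on the whole slit plane. For real $\xi$ and $w=Z^{-1}\xi$, we have $\xi^\top Z^{-1}\xi=\overline{w^*Zw}$. Hence $\xi^\top Z^{-1}\xi$ is a Stieltjes function. Polarization and uniqueness give a representation \eqref{eq:stieltjes} of $Z^{-1}$ with real symmetric positive semidefinite coefficients $A'$ and $N'$. Therefore, for $\omega\neq0$,
\begin{equation}\label{eq:inverse}
\begin{aligned}
\widehat f(\omega)^{-1}
&=\frac{\omega^2}{\beta^2+\omega^2}\Bigl[A'+\int\frac{N'(dp)}{p^2+\omega^2}\Bigr]\\
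&=\int|\widehat e_p(\omega)|^2\,W(dp),
\end{aligned}
\end{equation}
with $W(dp)=N'(dp)/(p+\beta)^2$ and $W(\{\infty\})=A'$.

If $\beta=0$, the first line tends to $\lambda^{-1}$ as $\omega\to0$. Monotone convergence shows that $N'$ has no atom at zero, so that $W$ is well defined, and that $\overline W=\lambda^{-1}$. If $\beta>0$, then
\[
|\widehat e_p(\beta)|^2=\frac{(p+\beta)^2}{2(p^2+\beta^2)}\geq\frac12,
\qquad|\widehat e_\infty(\beta)|^2=\frac12,
\]
and \eqref{eq:inverse} at $\omega=\beta$ gives $\overline W\leq2\widehat f(\beta)^{-1}$.

With $p_+=\max(p,\beta)$ and $p_-=\min(p,\beta)$, we can write
\[
\widehat e_p=\frac{p+\beta}{p_+}\cdot\frac{p_+}{\zeta+p_+}\cdot\Bigl(1-\frac{p_-}{\zeta+p_-}\Bigr).
\]
Thus $e_p$ is a causal measure of total variation at most $4$, and so is $e_\infty$. The causal kernel $\int e_p\,W(dp)$ therefore has finite total variation. At real $\omega\neq0$, the reciprocals
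\[
\frac1{\widehat e_p}=1+\frac{\zeta+p\beta/\zeta}{p+\beta},\qquad
\frac1{\widehat e_\infty}=1+\frac\beta\zeta
\]
have real part $1$, so $\re\widehat e_p=|\widehat e_p|^2$. By \eqref{eq:inverse}, the even part of $\int e_p\,W(dp)$ has transform $\widehat f^{-1}$. This even part is $r$, and the kernel itself is $m$.

Finally, fix $\omega\neq0$ and $\xi\in\mathbb C^d$. Set $w=\widehat f\,\widehat m\xi$ and $Q=\xi^*\widehat m^*\widehat f\,\widehat m\xi=w^*\widehat f^{-1}w$. The Cauchy--Schwarz inequality and \eqref{eq:inverse} give
\[
Q=\int\widehat e_p\;w^*W(dp)\,\xi
\leq Q^{1/2}\,(\xi^*\overline W\xi)^{1/2}.
\]
This proves \eqref{eq:mirrorcost}. If $\widehat f(0)$ is finite, the case $\omega=0$ follows by continuity.\hfill$\square$

\section{Convex impact}\label{app:convex}

We construct a filter with constant $1$ for a single ordinary holding with convex impact. Write $g_0(t)=\int(\tau-t)_+\Pi(d\tau)$, with $\Pi=g_0''\geq0$. Integrability of $g_0$ near zero gives $\int\min(\tau,\tau^2)\Pi(d\tau)<\infty$. Transforming each triangular kernel, we obtain $\widehat f=\lambda+\psi$, where
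\begin{equation}
\psi(\omega)=\eta\omega^2+2\int_0^\infty(1-\cos\omega\tau)\,\Pi(d\tau).
\end{equation}
This is the characteristic exponent of a symmetric L\'evy process $X$.

Let $T$ be an independent exponential time of rate $\lambda$, and let $\overline X$ and $\underline X$ be the supremum and infimum of $X$ on $[0,T]$. We use the Wiener--Hopf theorem for L\'evy processes \cite[Theorem~6.15]{Kyprianou}. If $X$ is not compound Poisson, it states that
\[
\frac{\lambda}{\lambda+\psi(\omega)}=\E e^{i\omega\overline X}\,\E e^{i\omega\underline X},
\qquad
\E e^{-z\overline X}=\frac{\kappa(0)}{\kappa(z)}
\]
for $\re z\geq0$. Here $\kappa$ is the Laplace exponent of the killed ladder height process:
\[
\kappa(z)=\kappa(0)+\delta z+\int_0^\infty(1-e^{-z\tau})\,n(d\tau),
\]
with $\kappa(0)>0$, $\delta\geq0$, and $n\geq0$.

Let $q$ be the law of $\overline X$. By symmetry, $-\underline X$ also has law $q$. On the imaginary axis $\re\kappa\geq\kappa(0)$, so $\re(1/\widehat q\,)\geq1$. Hence
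\begin{equation}\label{eq:ladder}
|\widehat q\,|^2=\lambda/\widehat f,\qquad\re\widehat q\geq|\widehat q\,|^2 .
\end{equation}
If $X$ is compound Poisson or zero, add an independent Brownian motion multiplied by $\varepsilon$. The supremum converges almost surely as $\varepsilon\to0$, and \eqref{eq:ladder} passes to the limit.

The causal kernel $k=q/\lambda$ therefore satisfies $\re\widehat k\geq1/\widehat f$ and $\widehat f\,|\widehat k|^2=1/\lambda$. By \eqref{eq:gaincost}, it has constant $1$.\hfill$\square$

\section{The extremal bleeding market}\label{app:extremal}

We prove \eqref{eq:pointwise} by comparison with a rational market. Choose time units with $\beta=1$, and write $x=\omega^2$. By \eqref{eq:G}, the friction is
\begin{equation}\label{eq:class}
\widehat f(\omega)=F(x)=(x+1)G(x),
\end{equation}
where $G$ is a nonzero Stieltjes function. We work with all $F$ of this form. Each has $\inf F>0$, because $G$ is nonincreasing and $xG(x)$ is nondecreasing.

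\subsection{The dispersion relation}

Fix $\omega_0>0$, put $x_0=\omega_0^2$, and define
\begin{equation}\label{eq:hilbert}
H_F(\omega_0)=\frac{2\omega_0}{\pi}\int_0^\infty
\frac{F(\omega^2)^{-1}-F(x_0)^{-1}}{\omega_0^2-\omega^2}\,d\omega .
\end{equation}
The response $\widehat m$ is bounded and analytic in the upper half-plane, continuous up to the real axis, and real on the imaginary axis. Its boundary real part is $1/F$. The Schwarz integral formula, applied to $\widehat m-F(x_0)^{-1}$, gives
\[
\widehat m(z)=\frac1{F(x_0)}+\frac{2iz}{\pi}\int_0^\infty
\frac{F(\omega^2)^{-1}-F(x_0)^{-1}}{z^2-\omega^2}\,d\omega .
\]
Since $F$ is smooth at $x_0$, we may let $z$ descend vertically to $\omega_0$, obtaining $\widehat m(\omega_0)=F(x_0)^{-1}+iH_F(\omega_0)$. We must therefore show that
\begin{equation}\label{eq:goal}
\bigl[F(x_0)^{-1}+F(x_0)H_F(\omega_0)^2\bigr]\inf F\leq\tfrac{32}{27}.
\end{equation}

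We make two reductions. First, $F_\varepsilon=F+\varepsilon(x+1)^2/x$ has the form \eqref{eq:class}, and $\inf F_\varepsilon\geq\inf F$. For $0<\varepsilon\leq1$, the functions $1/F_\varepsilon$ are uniformly bounded, and uniformly Lipschitz near $x_0$. Dominated convergence gives $H_{F_\varepsilon}(\omega_0)\to H_F(\omega_0)$. We may thus assume that $F\to\infty$ at both zero and infinity. It then has a minimizer $x_*\in(0,\infty)$.

Second, $F^\sharp(x)=F(1/x)$ also has the form \eqref{eq:class}, because
\[
\frac{G(1/x)}x=\frac Ax+\int\frac{N(dp)}{1+p^2x}
\]
is Stieltjes. It has the same infimum and diverges at both ends. Substituting $\omega\mapsto1/\omega$ in \eqref{eq:hilbert} gives $H_{F^\sharp}(1/\omega_0)=-H_F(\omega_0)$. We may thus also assume $H_F(\omega_0)\geq0$.

\subsection{Comparison with exponential impact}

The measure $N$ in \eqref{eq:stieltjes} is nonzero, since $F$ diverges at zero. Write
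\[
\begin{gathered}
G(x)=G(x_*)-(x-x_*)D(x),\\
D(x)=\int\frac{N(dp)}{(x_*+p^2)(x+p^2)}.
\end{gathered}
\]
We have $D>0$ and $D'<0$, and Cauchy--Schwarz gives $2D'^2\leq DD''$. Thus $1/D$ is positive and concave, with positive derivative.

Let $\ell$ be the affine function that agrees with $1/D$ at $x_*$ and $x_0$, or the tangent if $x_0=x_*$. Concavity gives $\ell\leq1/D$ between these points and $\ell\geq1/D$ elsewhere. In particular, $\ell$ is positive on $(0,\infty)$ and has positive slope. It is therefore a positive multiple of $x+\theta^2$ for some $\theta\geq0$. Define
\[
G_1(x)=G(x_*)-\frac{x-x_*}{\ell(x)}=A_1+\frac{N_1}{x+\theta^2},
\]
where $N_1>0$, and put $F_1=(x+1)G_1$. Then
\[
G_1-G=(x-x_*)(D-1/\ell).
\]
The last factor vanishes at $x_*$ and $x_0$, and its product with $(x-x_*)(x-x_0)$ is nonnegative. Consequently
\begin{equation}\label{eq:interpolation}
\begin{gathered}
(x-x_0)\bigl(F_1(x)-F(x)\bigr)\geq0,\qquad F_1(x_0)=F(x_0),\\
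F_1(x_*)=\inf F,\qquad F_1'(x_*)=0 .
\end{gathered}
\end{equation}
Since $F_1\geq F\to\infty$ at infinity, $A_1>0$. Hence $F_1$ has the form \eqref{eq:class}; let $m_1$ be its mirror filter. The first line of \eqref{eq:interpolation} gives
\[
H_{F_1}-H_F=\frac{2\omega_0}\pi\int_0^\infty
\frac{F_1(\omega^2)^{-1}-F(\omega^2)^{-1}}{\omega_0^2-\omega^2}\,d\omega\geq0
\]
at $\omega_0$. As $H_F(\omega_0)\geq0$, the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:reduced}
F_1(x_0)\,|\widehat m_1(\omega_0)|^2\,F_1(x_*).
\end{equation}

\subsection{Optimizing the rational market}

With $b_1=1$ and $b_2=(\theta^2+N_1/A_1)^{1/2}$, put $\delta_j=b_j^2-\theta^2$. Then
\[
\begin{aligned}
\frac{F_1(x)}{A_1}&=\frac{(x+b_1^2)(x+b_2^2)}{x+\theta^2}\\
&=x+\theta^2+\delta_1+\delta_2+\frac{\delta_1\delta_2}{x+\theta^2}.
\end{aligned}
\]
The condition $F_1'(x_*)=0$ reads $\delta_1\delta_2=(x_*+\theta^2)^2$. Since $\delta_2>0$, also $\delta_1>0$. Hence $a_0=\theta^2/(b_1b_2)$ lies in $[0,1)$, and Cauchy--Schwarz gives
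\begin{equation}\label{eq:minimum}
\begin{aligned}
F_1(x_*)/A_1&=(\sqrt{\delta_1}+\sqrt{\delta_2})^2\\
&\leq(b_1+b_2)\Bigl(\frac{\delta_1}{b_1}+\frac{\delta_2}{b_2}\Bigr)\\
&=(b_1+b_2)^2(1-a_0).
\end{aligned}
\end{equation}
The mirror response is
\begin{equation}\label{eq:rationalmirror}
\widehat m_1=\frac{a_1\zeta+a_0}{A_1(\zeta+b_1)(\zeta+b_2)},\qquad
a_1=\frac{1+a_0}{b_1+b_2}.
\end{equation}
Indeed, this response is causal, and its real part is $1/F_1$ because $a_0(b_1b_2-x)+a_1(b_1+b_2)x=x+\theta^2$. Moreover,
\[
a_1\theta-a_0=\frac{\theta(b_1-\theta)(b_2-\theta)}{b_1b_2(b_1+b_2)}\geq0,
\]
so that
\begin{equation}\label{eq:rationalcost}
F_1|\widehat m_1|^2=\frac{a_1^2x+a_0^2}{A_1(x+\theta^2)}\leq\frac{a_1^2}{A_1}.
\end{equation}
By \eqref{eq:minimum} and \eqref{eq:rationalcost}, the quantity \eqref{eq:reduced} is at most $(1+a_0)^2(1-a_0)$. The maximum of this cubic on $[0,1]$ is $32/27$, attained at $a_0=1/3$. This proves \eqref{eq:goal}.\hfill$\square$

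\section{Sharpness and counterexamples}\label{app:examples}

We evaluate the examples with Gaussian OU signals of unit variance, in their own filtration unless stated otherwise. At rate $\theta_s$, the spectral measure is the Cauchy law $P(d\omega)=\theta_s\,d\omega/[\pi(\theta_s^2+\omega^2)]$.

Suppose that $\widehat f$ is scalar, continuous, bounded away from zero, and $O(1+\omega^2)$. Reference~\cite[Secs.~II and~III, Appendix~A]{Smerlak} shows that $v^\star=\frac12\E z_t^2$, where $z_t$ is the conditional expectation given $\F_t$ of the signal filtered by the complex conjugate of $1/\widehat f_+$. For an OU signal this gives $v^\star=1/[2\widehat f_+(i\theta_s)^2]$. By the Poisson formula for the outer factor,
\begin{equation}\label{eq:ou}
2v^\star=\exp\Bigl(-\!\int\log\widehat f\,dP\Bigr),\qquad
2\va=\int\frac{dP}{\widehat f}.
\end{equation}
For completely monotone impact, the second integral equals $\widehat m(i\theta_s)$.

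\subsection{The attainable region}

Take $\widehat f=1+\omega^2$, so that $\vm=1/2$. Given $0<x<1$, choose $\theta_s=1/x-1$. The OU signal has $2\va=x$ and $2v^\star=x^2$. A stationary Gaussian sinusoid of frequency $\sqrt{\theta_s}$ and unit variance is determined by its past, and has $2\va=2v^\star=x$.

Add independent copies of these signals, scaled to variances $w$ and $1-w$, and let the investor observe both. The forecast $z_t$ splits into independent centered terms, so the values add. We obtain $\va/\vm=x$ and $v^\star/\vm=wx^2+(1-w)x$. Varying $w\in[0,1]$ completes the proof of Proposition~\ref{prop:ordinary}. Here and below, adding uncoupled assets with zero signal extends an example to larger $d$.

\subsection{The constants $32/27$ and $2$}

The market \eqref{eq:extremalmarket} has
\[
\widehat f=\frac{(1+\omega^2)^2}{1/3+\omega^2},\qquad
\widehat f_+(i\theta_s)=\frac{(1+\theta_s)^2}{\theta_s+1/\sqrt3}.
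\]
Its minimum friction is $8/3$, at $\omega^2=1/3$, so $2\vm=3/8$. Equation~\eqref{eq:rationalmirror} gives $2\va=(2\theta_s+1)/[3(1+\theta_s)^2]$. Therefore
\begin{equation}
\frac{\va^2}{v^\star\vm}=\frac{32}{27}
\left(\frac{\theta_s+1/2}{\theta_s+1/\sqrt3}\right)^2 .
\end{equation}
Letting $\theta_s\to\infty$ completes the proof of Proposition~\ref{prop:bleeding}.

For Proposition~\ref{prop:several}, take $\beta=1$, $\lambda=0$, and
\[
\widehat g=\operatorname{diag}\bigl(1,(\varepsilon^2+\omega^2)^{-1}\bigr).
\]
Let $\alpha_t=a_t\mathbf 1$, where $\mathbf 1=(1,1)^\top$ and $a$ is OU of rate $1$. Every signal with the same covariance is a unit-variance scalar signal multiplied by $\mathbf 1$. Since
\[
\mathbf 1^\top\widehat f^{-1}\mathbf 1=1+\frac{\varepsilon^2}{1+\omega^2},
\]
both $\va$ and $\vm$ tend to $1/2$ as $\varepsilon\to0$. The adapted problem separates by asset, and $v^\star=[1+(1+\varepsilon)^2]/8\to1/4$. Thus $\va^2/(v^\star\vm)\to2$ and $(\va-v^\star)/\vm\to1/2$.

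\subsection{Gaussian impact}

For Proposition~\ref{prop:failure}(a), take $L>2$, $\widehat g=e^{L^2-\omega^2}$, and $\theta_s=L^2$. Then $\widehat f=1+\omega^2e^{L^2-\omega^2}$ and $\vm=1/2$.

On $|\omega|\geq2L$ we have $\widehat f\leq1+4L^2e^{-3L^2}$. The complement has $P$-measure at most $4/(\pi L)$. Hence $\va/\vm\to1$ as $L\to\infty$.

On $1\leq|\omega|\leq L/2$ we have $\log\widehat f\geq3L^2/4$, and the density of $P$ is at least $1/(2\pi L^2)$. Elsewhere $\log\widehat f\geq0$. Equation~\eqref{eq:ou} gives
\[
v^\star/\vm\leq e^{-3(L-2)/(8\pi)}\longrightarrow0 .
\]

\subsection{Unequal bleeding rates}

For Proposition~\ref{prop:failure}(b), take $\widehat g=\eta$ with $\eta^{-1}=ww^\top+\varepsilon I$ and $w=(1,-1)^\top$. Let $\alpha_t=a_t\mathbf 1$, where $a$ is OU of rate $\theta_s$. An adapted position of finite friction has a square-integrable adapted rate $u$, and $\pi_t=\int_0^\infty e^{-B\tau}u_{t-\tau}\,d\tau$. Conditioning $\alpha_t$ on $\F_{t-\tau}$ gives
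\[
J(\pi)=\E\bigl[u_t^\top(B+\theta_s)^{-1}\alpha_t-\tfrac12u_t^\top\eta\,u_t\bigr].
\]
We maximize pointwise in $u_t$ and let $\varepsilon\to0$:
\[
v^\star\to\tfrac12\bigl[w^\top(B+\theta_s)^{-1}\mathbf 1\bigr]^2
=\frac1{2(1+\theta_s)^2(2+\theta_s)^2}.
\]
In the same limit, $\mathbf 1^\top\widehat f^{-1}\mathbf 1$ converges uniformly to $[(1+\omega^2)(4+\omega^2)]^{-1}$. Therefore
\[
\vm\to\frac18,\qquad\va\to\frac{3+\theta_s}{12(1+\theta_s)(2+\theta_s)}.
\]
The ratio $\va^2/(v^\star\vm)$ tends to $(3+\theta_s)^2/9$, which is unbounded in $\theta_s$.\hfill$\square$

\end{document}
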